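# The Price of Ignoring Dependence Among Fused Slicing Schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cook and Zhang (2014) gave two ways to fuse $K$ quantile slicing schemes. FIRE is asymptotically at least as accurate as every scheme it contains. DIRE, which they generally recommend, treats the schemes as independent and has no such guarantee. We determine how much of the guarantee can be recovered, for fixed slices and under the usual regularity conditions. The asymptotic covariance matrix of DIRE is at most $(1+\sqrt K)^2/4$ times that of each single scheme. Over all choices of $K$ schemes this constant is sharp, even for single-index regressions with normal predictors. We then give a lower bound for every translation equivariant rule, linear or not, that combines the $K$ fitted subspaces knowing their covariances but not their cross-covariances. In the worst case over regressions, slice numbers and numbers of predictors, DIRE is exactly minimax in this class when $K$ is a perfect square. Its factor is within $3/4$ of the minimax factor for every $K$. For $K=2$ the minimax factor is $4/3$, and an explicit rule attains it.

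KEY WORDS: Central subspace; Inverse regression estimator; Minimax lower bound; Projection constant; Unknown correlation.

## 1. INTRODUCTION

Sufficient dimension reduction seeks a few linear combinations of a predictor $X\in\mathbb R^p$ that carry all of its information about a response $Y$. The target is the central subspace, the smallest subspace $\mathrm{span}(\beta)$ for which $Y\perp\!\!\!\perp X\mid\beta^TX$ (Cook 1998). Sliced inverse regression (Li 1991) and the inverse regression estimator (IRE; Cook and Ni 2005) estimate it from the means of $X$ within slices of $Y$, and their accuracy depends on the slices. One may select a slicing scheme from the data (Wang 2022), or use several at once.

Cook and Zhang (2014) took the second route. Their estimator FIRE weights $K$ schemes by the inverse of a joint covariance matrix. Their Theorem 2 shows that its asymptotic covariance is no larger, in the matrix ordering, than that of IRE with any one of the schemes. The joint covariance is hard to estimate, so they also proposed DIRE, which adds the $K$ objective functions. DIRE did very well in their simulations, and fusing by addition has since been used for other methods (An, Won, and Yoo 2017). Their theory leaves two questions open. By how much can DIRE violate the inequality that FIRE satisfies? Could another way of combining the separate fits do better?

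It is known that pooling can hurt. Jin and Luo (2024), for example, showed that a noisy and correlated column of a candidate matrix may be better discarded. Combination under unknown correlation is studied in engineering through covariance intersection (Julier and Uhlmann 1997; Reinhardt et al. 2015; Trumpf, Zamani, and Manzie 2025), where the aim is a small covariance bound for a linear rule. The closest statistical result we know is due to Cocci and Plagborg-Møller (2021). For one scalar target and asymptotically linear estimators, they showed that moment selection minimizes the worst-case variance. Selection does not settle our questions, because different schemes can be best in different directions, and one fitted subspace must compete with all of them.

In this article we answer both questions, under the conditions of Section 2.1. Let

$$b_K=(1+\sqrt K)^2/4 .$$

The worst variance inflation of DIRE, over regressions and sets of $K$ schemes, is exactly $b_K$. Our main result is that no equivariant rule based on the separate fits and their covariances has a smaller worst case when $K$ is a square. For other $K$, none improves on $b_K$ by more than $3/4$. The regressions proving this have a single index, but they use many predictors and large, pairwise coprime slice numbers.

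We obtain these results by reducing the problem to the norms of projections in normed spaces. The number $(1+\sqrt K)/2$ already appears in that subject, through the bound of König, Lewis, and Lin (1983) for subspaces of $\ell_\infty^K$. The trace duality we use to evaluate projection constants is also standard (see Chalmers and Lewicki 2010). The main new steps are to show that quantile slicing of one response can produce the least favorable correlations, and that nonlinear rules cannot escape them.

Section 2 reviews the estimators and defines the class of rules. Section 3 gives the bounds. Section 4 shows that block diagonal inner product matrices can avoid the loss if they may depend on the cross-covariances. Section 5 is a discussion, and all proofs are in the Appendix. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $A\le B$ when $B-A$ is positive semidefinite.

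## 2. METHODOLOGY AND ESTIMATION

### 2.1 Review of IRE, FIRE, and DIRE

The data are $n$ independent copies of $(X,Y)$. The response is continuous, so we take it to be uniform on $(0,1)$. Let $H=\{h_1,\dots,h_K\}$, with $K\ge2$ and $h_j\ge 2$. Scheme $j$ divides $(0,1)$ into $h_j$ equal slices. The slices and the distribution stay fixed as $n\to\infty$.

Let $\mathcal G_j$ be the space of mean zero functions that are constant on the slices of scheme $j$. Let the vector $J_j(y)$ list a basis of $\mathcal G_j$. With $\Sigma=\mathrm{cov}(X)$, put

$$\zeta_j=\Sigma^{-1}\mathrm{cov}\{X,J_j(Y)\},\qquad \epsilon_j=J_j(Y)-\zeta_j^T(X-EX).$$

The sample version $\hat\zeta_j$ is a matrix of least squares coefficients, with influence function $\Sigma^{-1}(X-EX)\epsilon_j^T$. Let $\Gamma_j$ be the asymptotic covariance of $\mathrm{vec}(\hat\zeta_j)$, and let $\hat\Gamma_j$ be a consistent estimator of it.

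The central subspace has known dimension $d<p$ and an orthonormal basis $\beta$. IRE with scheme $j$ is the span of the $p\times d$ matrix $B$ that minimizes

$$\mathrm{vec}(\hat\zeta_j-BC_j)^T\,\hat\Gamma_j^{-1}\,\mathrm{vec}(\hat\zeta_j-BC_j)\tag{2.1}$$

over $(B,C_j)$. DIRE minimizes the sum of (2.1) over $j$, with a common $B$. FIRE replaces the resulting block diagonal inner product matrix by the inverse of the joint covariance.

We call a regression *regular* if the following conditions hold.

1. $X$ has finite fourth moments and $\Sigma>0$.
2. $E(X\mid\beta^TX)$ is linear in $\beta^TX$.
3. For each $j$, $\Gamma_j>0$ and $\zeta_j=\beta\nu_j$ has rank $d$.

Complete $\beta$ to an orthogonal matrix $(\beta,\beta_0)$. A subspace near the true one is uniquely $\mathrm{span}(\beta+\beta_0\Theta)$. We use the coordinate $\theta=\mathrm{vec}(\Theta)\in\mathbb R^q$, where $q=d(p-d)$, so the true value is zero. Let $W=\beta_0^T\Sigma^{-1}(X-EX)$ and define

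$$D_j=\nu_j^T\otimes I_{p-d},\qquad \Xi_{jk}=E(\epsilon_j\epsilon_k^T\otimes WW^T),\qquad G_{jk}=D_j^T\Xi_{jj}^{-1}\Xi_{jk}\Xi_{kk}^{-1}D_k.\tag{2.2}$$

**Lemma 1.** In a regular regression, the IRE coordinates $\sqrt n(\hat\theta_1,\dots,\hat\theta_K)$ converge in distribution to a centered normal vector $e=(e_1,\dots,e_K)$ with

$$V_j:=\mathrm{cov}(e_j)=G_{jj}^{-1},\qquad \mathrm{cov}(e_j,e_k)=V_jG_{jk}V_k .$$

The DIRE coordinate satisfies

$$\hat\theta_D=\Big(\sum_jV_j^{-1}\Big)^{-1}\sum_jV_j^{-1}\hat\theta_j+o_p(n^{-1/2}).\tag{2.3}$$

### 2.2 Fusing Rules

By (2.3), DIRE uses, to first order, only the separate fits and $V=(V_1,\dots,V_K)$. We compare it with all equivariant procedures that use this information.

A *fusing rule* is a Borel map $T:(\mathbb R^q)^K\to\mathbb R^q$ such that

$$T(x_1+c,\dots,x_K+c)=T(x_1,\dots,x_K)+c\qquad\text{for all }c\in\mathbb R^q .$$

The map may depend in any way on $(H,\beta,\beta_0,\Sigma,V)$, but on no other feature of the regression. Equivariance prevents it from exploiting our choice of the truth as the origin. A rule is *linear* if $T(x)=\sum_jA_jx_j$, where necessarily $\sum_jA_j=I$. The class contains DIRE, reweightings of DIRE, selection of a scheme on the basis of $V$, medians, and rules that first test whether the fits agree.

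We assess a rule by its limiting error $T(e)$. Its *inflation* in a given regression is

$$\rho(T)=\max_k\ \sup_{a\ne0}\ \frac{E\{a^TT(e)\}^2}{a^TV_ka}.$$

This is the least $\rho$ for which $E\{T(e)T(e)^T\}\le\rho V_k$ for all $k$. FIRE uses cross-covariances and is not a fusing rule. The corresponding quantity for FIRE is at most one.

The minimax inflation is

$$c_K=\inf_T\ \sup\ \rho(T),$$

where the supremum is over all $p$ and $d$, all sets $H$ of size $K$, and all regular regressions.

## 3. ASYMPTOTIC PROPERTIES

### 3.1 The Worst Case of DIRE

Give $(\mathbb R^q)^K$ the norm

$$\|x\|_V=\max_j\,(x_j^TV_j^{-1}x_j)^{1/2}.$$

A linear rule $L$ corresponds to the projection $P_Lx=(Lx,\dots,Lx)$ onto the diagonal, and every projection onto the diagonal has this form. Using the induced operator norm, define the projection constant

$$\lambda(V)=\min_L\|P_L\|_V .$$

**Lemma 2.** In a regular regression, every linear rule satisfies $\rho(L)\le\|P_L\|_V^2$.

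**Theorem 1.**

(a) In every regular regression, $\rho(\mathrm{DIRE})\le b_K$.

(b) Suppose that $h_1$ is coprime to each of $h_2,\dots,h_K$, and let $r_j=1-h_j^{-2}$. For each $p\ge2$, the supremum of $\rho(\mathrm{DIRE})$ over regular regressions with $d=1$ and $X\sim N(0,I_p)$ is at least

$$\tfrac14\big\{r_1^{1/2}+(r_1+\dots+r_K)^{1/2}\big\}^2 .$$

Letting the slice numbers grow shows that $b_K$ cannot be lowered. Large slice numbers are not needed to come close. Cook and Zhang used $H=\{3,\dots,15\}$ in their numerical studies. Taking $h_1=13$ shows that the worst inflation for this set lies between $5.19$ and $5.31$.

The covariance matrices in the example for part (b) are multiples of the identity. The same loss therefore occurs under every quadratic measure of error. In that example, many weak schemes make nearly the same error, and DIRE counts them as independent evidence.

### 3.2 A Lower Bound for All Fusing Rules

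The example just described can be repaired by selecting the best scheme. To defeat every rule we need more control over the joint distribution of the fits. The next lemma supplies it. The exact equality of the diagonal blocks matters, since a rule could otherwise identify the regression from small differences in $V$.

**Lemma 3.** Let $\mathbb R^Q=F_1\oplus\dots\oplus F_N$ be an orthogonal decomposition. Let $u_{ji}\in F_i$, let $R_1,\dots,R_K$ be positive definite $Q\times Q$ matrices, and put

$$G^*_{jk}=\sum_{i=1}^Nu_{ji}u_{ki}^T+1\{j=k\}R_j .\tag{3.1}$$

For each $\eta>0$ there is an $h_0$ with the following property. If $h_1,\dots,h_K\ge h_0$ are pairwise coprime, then for every sufficiently small $\kappa>0$ there is a regular regression with $d=1$, $p=Q+1$ and $(\beta,\beta_0)=\Sigma=I_p$ in which

$$G_{jj}=\kappa G^*_{jj}\ \text{ for all } j,\qquad \|\kappa^{-1}G-G^*\|\le\eta .$$

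A nonlinear rule might try to learn the correlations from the disagreements among the fits. We prevent this by placing many copies of the problem in an unknown orthonormal basis.

**Theorem 2.** Let $V_1,\dots,V_K$ be any positive definite $q\times q$ matrices, and let $\eta>0$. There are integers $N$ and $h_0$ such that, for all pairwise coprime $h_1,\dots,h_K\ge h_0$, there is a family of regular regressions with these properties.

1. Every member has $d=1$, $p=qN+1$ and $(\beta,\beta_0)=\Sigma=I_p$.
2. For a common $\kappa>0$, IRE with scheme $j$ has asymptotic covariance $\kappa^{-1}I_N\otimes V_j$ in every member.
3. For every fusing rule $T$, the supremum of $\rho(T)$ over the family is at least $\lambda(V)^2-\eta$.

If property 3 is required only for linear rules, one may take $N=1$.

### 3.3 The Minimax Inflation

Lemma 2 and Theorem 2 together show that linear rules suffice for the minimax problem, and that

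$$c_K=\sup_{q,V}\lambda(V)^2.\tag{3.2}$$

Evaluating the right side gives our main result.

**Theorem 3.**

(a) If $K$ is a perfect square, then $c_K=b_K$. Thus DIRE is minimax among all fusing rules.

(b) For every $K\ge2$,

$$b_K-\tfrac34\ \le\ \tfrac14\big(1+\sqrt K-1/\sqrt K\big)^2\ \le\ c_K\ \le\ b_K .$$

(c) $c_2=4/3$. A minimax rule is $Ax_1+(I-A)x_2$, where $A$ is obtained by applying

$$w(t)=\min\{1,\ 2t/(3+t)\}$$

to the eigenvalues of $V_2V_1^{-1}$.

These statements remain true if the supremum defining $c_K$ is restricted to $d=1$.

With two schemes DIRE can be improved, from $b_2\approx1.457$ to $4/3$, but FIRE's factor of one is already out of reach. With 4, 9 and 16 schemes, the best possible factors are $9/4$, $4$ and $25/4$.

### 3.4 A Fixed Number of Predictors

When the dimension is fixed and $K$ is large, DIRE can be improved by an unbounded factor. Let $\Lambda(q)$ be the maximal absolute projection constant. It is the supremum, over $q$-dimensional subspaces of real Banach spaces, of the least norm of a projection onto the subspace. It suffices to consider subspaces of the spaces $\ell_\infty^K$ (see Deręgowska and Lewandowska 2022, sec. 1), and $\Lambda(q)\le\sqrt q$ (Kadec and Snobar 1971).

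**Corollary 1.** For fixed $p$ and $d$, there is a linear rule with inflation at most $\Lambda\{d(p-d)\}^2$ for all $K$, all $H$ and all regular regressions. For $d=1$, no linear rule achieves a smaller constant.

Clearly $\Lambda(1)=1$. Chalmers and Lewicki (2010) proved that $\Lambda(2)=4/3$. Deręgowska and Lewandowska (2022, Theorem 2.4) give $\Lambda(3)=(1+\sqrt5)/2$, $\Lambda(7)=5/2$ and $\Lambda(23)=14/3$. These values yield Table 1. By Theorem 1, the corresponding entry for DIRE is infinite for every $p\ge2$.

*Table 1. Smallest inflation that a linear rule can guarantee for all $K$ when $d=1$*

| $p$ | 2 | 3 | 4 | 8 | 24 |
|---|---|---|---|---|---|
| Inflation | $1$ | $16/9$ | $(3+\sqrt5)/2$ | $25/4$ | $196/9$ |

## 4. BLOCK DIAGONAL INNER PRODUCT MATRICES

DIRE simplifies FIRE in two ways. Its inner product matrix is block diagonal, and its blocks are chosen without regard to the cross-covariances. The next result shows that the first simplification alone does not force any inflation.

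**Theorem 4.** For every regular regression and every $\eta>0$, there are positive definite matrices $\Psi_1,\dots,\Psi_K$ with the following property. The estimator that minimizes the sum of (2.1), with $\Psi_j$ in place of $\hat\Gamma_j^{-1}$, has asymptotic covariance at most $(1+\eta)V_k$ for every $k$.

This is an existence result, and the blocks depend on the joint distribution. The proof adapts the fixed point argument used for market equilibria (Debreu 1959).

## 5. DISCUSSION

FIRE's guarantee depends on its use of the dependence among the schemes. A procedure that keeps only the separate fits and their covariances must accept a worst-case factor of about $K/4$. DIRE attains the best such factor, exactly or nearly.

Our lower bounds use weak signals and inverse regression curves tailored to the slice boundaries. They do not conflict with the good finite sample behavior reported by Cook and Zhang, and shape restrictions may allow smaller constants. Theorem 2 concerns the matrix ordering in which FIRE's guarantee is stated. For one quadratic loss fixed in advance, selecting the best scheme has factor one. Theorem 2 also does not cover procedures that return to the slice moments, from which cross-covariances can be estimated.

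We have not determined $c_K$ exactly for nonsquare $K\ge3$. Nor have we determined the minimax inflation of nonlinear rules at a fixed $p>2$.

## APPENDIX: PROOFS

### A.1 Proof of Lemma 1

The minimized objective is no larger than its value at the truth. Hence each fitted matrix $BC_j$ is within $O_p(n^{-1/2})$ of $\beta\nu_j$. Since $\nu_j$ has rank $d$, with probability tending to one we may write $B=\beta+\beta_0\Theta$, with $\Theta$ and $C_j-\nu_j$ both $O_p(n^{-1/2})$. Then

$$BC_j=\beta C_j+\beta_0\Theta\nu_j+O_p(n^{-1}),$$

so to first order the problem is one of generalized least squares.

Let $z_j=\mathrm{vec}(\beta_0^T\hat\zeta_j)$. The vectors $\sqrt n z_j$ are jointly asymptotically normal with covariances $\Xi_{jk}$. Minimizing an inverse covariance form over a subvector leaves the inverse covariance form of the remaining subvector. Eliminating the unrestricted $C_j$ therefore leaves

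$$(z_j-D_j\theta)^T\Xi_{jj}^{-1}(z_j-D_j\theta).$$

Its minimizer is $V_jD_j^T\Xi_{jj}^{-1}z_j$ and its Hessian is $2V_j^{-1}$. This gives the limit of the $\hat\theta_j$. Minimizing the sum over $j$ gives (2.3). ∎

We use two facts to check regularity in the examples. First, the central subspace exists when $X$ has a positive density on $\mathbb R^p$ (Cook 1998, chap. 6).

Second, $\Gamma_j>0$ whenever $X$ given $Y$ has a density. To see this, take $EX=0$. A null vector of $\Gamma_j$ gives a matrix $M$ with $X^TM\{J_j(Y)-\zeta_j^TX\}=0$ almost surely. For almost every $y$, this polynomial in $X$ vanishes identically. Its linear part gives $MJ_j(y)=0$, and so $M=0$.

Below, $\Pi_j$ denotes averaging over the slices of scheme $j$, and integrals without limits are over $(0,1)$.

### A.2 Proofs of Lemma 2 and Theorem 1

For $L=(A_1,\dots,A_K)$, duality of Euclidean norms gives

$$\|P_L\|_V=\max_k\ \max_{a^TV_ka=1}\ \sum_j|V_j^{1/2}A_j^Ta|.\tag{A.1}$$

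The $j$th summand is the standard deviation of $a^TA_je_j$. Lemma 2 follows from the triangle inequality in $L^2$.

*Part (a).* For DIRE, $P_L$ is the orthogonal projection for the norm $\|x\|_2^2=\sum_jx_j^TV_j^{-1}x_j$. Thus $2P_L-I$ is an isometry for that norm, and

$$\|(2P_L-I)x\|_V\le\|x\|_2\le\sqrt K\,\|x\|_V .$$

Hence $\|P_L\|_V\le(1+\sqrt K)/2$, and Lemma 2 applies. This also shows that $\lambda(V)^2\le b_K$ for all $V$.

*Part (b).* Let $\phi(y)=\sqrt{12}\,(y-1/2)$, so that $\int\phi^2=1$ and $\int(\Pi_j\phi)^2=r_j$. Fix $\alpha>0$. Scheme 1 shares no interior boundary with another scheme. There is therefore a polynomial that vanishes at 0 and 1, equals $\int_0^s\phi$ at each boundary $s$ of scheme 1, and equals $\alpha\int_0^s\phi$ at each other boundary $s$. Its derivative $m$ satisfies

$$\int m=0,\qquad \Pi_1m=\Pi_1\phi,\qquad \Pi_jm=\alpha\Pi_j\phi\quad(j\ge2).$$

Let $X=(U,W^T)^T\sim N(0,I_p)$. For small $\delta>0$, give $Y$ the conditional density

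$$1+\delta\exp(1/2)\,m(y)\sin U .$$

Since $E\sin U=0$ and $E(U\sin U)=\exp(-1/2)$, the response is uniform and $E(U\mid Y)=\delta m(Y)$. The regression is regular with $d=1$.

Here $\nu_j=\delta\int mJ_j^T$ and $\Xi_{jk}=E(\epsilon_j\epsilon_k^T)\otimes I$, with $\epsilon_j=J_j(Y)-\nu_j^TU$. By (2.2), each $G_{jk}$ is a multiple of $I$, and

$$\delta^{-2}G_{jk}\to\Big(\int\Pi_jm\,\Pi_km\Big)I\qquad\text{as }\delta\to0 .$$

Put $R=\sum_{j\ge2}r_j$. By Lemma 1, the ratio of the covariance of DIRE to $V_1$ tends to

$$r_1\,\frac{\int(\sum_j\Pi_jm)^2}{\{\sum_j\int(\Pi_jm)^2\}^2}\ \ge\ r_1\Big(\frac{r_1+\alpha R}{r_1+\alpha^2R}\Big)^2 .$$

The inequality is Cauchy–Schwarz against $\phi$. With $\alpha=\{1+(1+R/r_1)^{1/2}\}^{-1}$, the right side equals $\{r_1^{1/2}+(r_1+R)^{1/2}\}^2/4$. ∎

### A.3 Proof of Lemma 3

*Step 1: a class of regressions.* Divide $(0,1)$ into $M$ equal cells. Let $\phi_1,\dots,\phi_K$ be real functions and let $\Omega$ be a positive definite $Q\times Q$ matrix function, all constant on cells. Assume that $\int\Omega=cI$ for some $c>0$.

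The schemes have no common interior boundaries. Interpolating as in Section A.2 gives a polynomial $m$ with $\int m=0$ and $\Pi_jm=\Pi_j\phi_j-\int\phi_j$ for all $j$.

Divide the half-normal distribution into $M$ intervals of equal probability, with conditional means $\mu_1,\dots,\mu_M$. Draw $Y$ uniformly. Given $Y$ in cell $l$, draw independently

- $|U|$ from the half-normal distribution conditioned on its $l$th interval;
- the sign of $U$, with mean $\delta m(Y)/\mu_l$;
- $W\sim N\{0,\Omega(Y)/c\}$.

For small $\delta>0$, the vector $X=(U,W^T)^T$ has a positive density, all moments, mean zero and covariance $I$. Since $|U|$ identifies the cell, $Y\perp\!\!\!\perp X\mid U$. Also $E(W\mid U)=0$ and $E(U\mid Y)=\delta m(Y)$, so $\nu_j=\delta\int\phi_jJ_j^T$. The regression is regular provided that every $\nu_j\neq0$. This will follow from $G_{jj}>0$ in Step 4.

*Step 2: the limit of $G$.* Put $\kappa=c\delta^2$. As $\delta\to0$, we have $c\,\Xi_{jk}\to\int J_jJ_k^T\otimes\Omega$. It follows from (2.2) that, for $a,b\in\mathbb R^Q$,

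$$\kappa^{-1}a^TG_{jk}b\to\int f_{j,a}^T\,\Omega\, f_{k,b},$$

where $f_{j,a}\in\mathcal G_j^Q$ solves the normal equations

$$\int g^T\Omega f_{j,a}=\int\phi_j\,g^Ta\qquad\text{for all }g\in\mathcal G_j^Q .$$

Let $B_0=\int\Omega^{-1}$ and $B_j=\int\phi_j\Omega^{-1}$. The function

$$f^\infty_{j,a}=\Omega^{-1}(\phi_jI-B_0^{-1}B_j)a$$

has mean zero and satisfies the same equations for every mean zero $g$. Hence $f_{j,a}$ is its orthogonal projection onto $\mathcal G_j^Q$ for the inner product $\int f^T\Omega g$.

The function $\Pi_jf^\infty_{j,a}$ lies in $\mathcal G_j^Q$ and differs from $f^\infty_{j,a}$ on a set of measure at most $M/h_j$. Therefore $f_{j,a}\to f^\infty_{j,a}$ in $L^2$ as $h_j\to\infty$. Letting first $\delta\to0$ and then $\min_jh_j\to\infty$, we obtain

$$\kappa^{-1}G_{jk}\to\int\phi_j\phi_k\Omega^{-1}-B_jB_0^{-1}B_k .\tag{A.2}$$

For fixed $\phi_j$, both limits are uniform when the values of $\Omega$ range over a compact set of positive definite matrices.

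*Step 3: choice of the cells.* Take $s\in(0,\eta/2)$ smaller than every eigenvalue of every $R_j$. Let $\mathcal B$ be the compact convex set of symmetric tuples $R'=(R_1',\dots,R_K')$ with $\|R'_j-R_j\|\le s$ for all $j$. Write $G^*(R')$ for (3.1) with $R'$ in place of $R$.

We specify a cell by the values of the $\phi_j$ and of $\Upsilon=\Omega^{-1}/M$ on it. For small $t>0$ we use three kinds of cells.

(i) For each $i$, take an orthonormal basis $v_1,\dots,v_r$ of $F_i$, and put $v_0=-\sum_{l\ge1}v_l$. Use $r+1$ cells, with $\Upsilon=v_lv_l^T+tI$ on cell $l$. Set $\phi_j=\sqrt{r+1}\,u_{ji}^Tv_l$ on cell $l\ge1$, and $\phi_j=0$ on cell $0$.

(ii) For each $j$, use two cells with $\Upsilon=tR'_j/2$. On them, let $\phi_j$ take the values $t^{-1/2}$ and $-t^{-1/2}$, and let $\phi_k=0$ for $k\ne j$.

(iii) Use one last cell on which all $\phi_j=0$, with $\Omega$ chosen so that $\int\Omega=t^{-2}I$. The other values of $\Omega$ are $O(t^{-1})$, so this value is positive definite and has $\Upsilon=O(t^2)$.

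The cells in (ii) and (iii) contribute $1\{j=k\}R'_j$ to the first term of (A.2). They contribute zero to $B_j$ for $j\ge1$, and $O(t)$ to $B_0$.

At $t=0$, the contributions of (i) are block diagonal with respect to $\bigoplus_iF_i$, and $B_0$ is nonsingular. Fix $i$ and work within $F_i$. Let $F$ be the $(r+1)\times r$ matrix with rows $v_l^T$, and let $\Delta_j$ be the diagonal matrix of the values of $\phi_j$ on these cells. The column space of $F$ is the orthogonal complement of the vector $\mathbf 1$ of ones. The contribution to (A.2) is therefore

$$F^T\Delta_j\{I-F(F^TF)^{-1}F^T\}\Delta_kF=\frac{F^T\Delta_j\mathbf 1\mathbf 1^T\Delta_kF}{r+1}=u_{ji}u_{ki}^T .$$

Thus the right side of (A.2) tends to $G^*(R')$ as $t\to0$, uniformly on $\mathcal B$.

*Step 4: exact diagonal blocks.* Choose $t$ small and then $h_0$ large. Given $H$, take any sufficiently small $\kappa$. By Steps 2 and 3, the resulting matrix $G(R')$ is continuous in $R'$ and satisfies

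$$\|\kappa^{-1}G(R')-G^*(R')\|\le s\qquad\text{on }\mathcal B .$$

The map

$$R'\mapsto\big(R_j-\kappa^{-1}G_{jj}(R')+G^*_{jj}(R')\big)_{j\le K}$$

sends $\mathcal B$ into itself, so it has a fixed point by Brouwer's theorem. At that point $\kappa^{-1}G_{jj}=G^*_{jj}>0$ for all $j$, and $\|\kappa^{-1}G-G^*\|\le2s<\eta$. ∎

### A.4 Proof of Theorem 2

*Step 1: a least favorable mixture for linear rules.* Fix $\gamma\in(0,1)$. For unit vectors $z=(z_1,\dots,z_K)$ in $\mathbb R^q$, let $C(z)$ have diagonal blocks $V_j$ and off-diagonal blocks $\gamma V_j^{1/2}z_jz_k^TV_k^{1/2}$. The blocks $V_j^{-1}C_{jk}(z)V_k^{-1}$ have the form (3.1), with

$$N=1,\qquad u_j=\sqrt\gamma\,V_j^{-1/2}z_j,\qquad R_j=V_j^{-1}-u_ju_j^T>0.\tag{A.3}$$

In particular $C(z)>0$. For a linear rule $L$, put $v_j=V_j^{1/2}A_j^Ta$. Then

$$a^TLC(z)L^Ta\ge\gamma\Big(\sum_jv_j^Tz_j\Big)^2 .$$

Let $\Phi(L)$ be the maximum of the left side over the compact set of triples $(z,k,a)$ with $a^TV_ka=1$. By (A.1), $\Phi(L)\ge\gamma\|P_L\|_V^2$. Hence $\Phi$ attains its minimum on the affine space of linear rules.

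The function $\Phi$ is a maximum of convex quadratics. At its minimizer, some finite convex combination of the active quadratics has zero gradient along the affine space. That combination is minimized at the same point. We obtain matrices $C_s=C(z^{(s)})$, indices $k_s$, vectors $a_s$ with $a_s^TV_{k_s}a_s=1$, and weights $\pi_s>0$ summing to one, such that

$$\sum_{s=1}^S\pi_s\,a_s^TLC_sL^Ta_s\ \ge\ b:=\gamma\lambda(V)^2\qquad\text{for every linear rule }L.\tag{A.4}$$

Apply Lemma 3 to each $C_s$ through (A.3), with common $H$ and $\kappa$. With sufficient accuracy, the $s$th regression has $\kappa\,\mathrm{cov}(e)\ge\gamma C_s$, and its diagonal blocks are exactly $V_j$. By (A.4), every linear rule has inflation at least $\gamma^2\lambda(V)^2$ in one of these regressions. Taking $\gamma$ near one proves the assertion for linear rules.

*Step 2: the family.* Let $N=Sr$, with $r$ large. Identify $\mathbb R^{qN}$ with the $q\times N$ matrices, and stack $e_1,\dots,e_K$ into a $Kq\times N$ matrix $e$. Let $\mathbb P^*$ be the law under which the columns of $e$ are independent, with $r$ columns distributed as $N(0,C_s)$ for each $s$. Number them so that column $s$ has covariance $C_s$ for $s\le S$.

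Apply Lemma 3, taking $F_i$ to be the matrices supported on column $i$ and using (A.3) in each column. Multiply the errors by $\sqrt\kappa$ and rescale the rule accordingly. We obtain a regression whose error law $\mathbb P$ has marginal covariances exactly $I_N\otimes V_j$. Since $\mathbb P^*$ is a nonsingular normal law, the total variation distance $\tau$ between $\mathbb P$ and $\mathbb P^*$ can be made arbitrarily small once $r$ is fixed.

For each orthogonal $N\times N$ matrix $O$, replace $W$ by $(O^T\otimes I_q)W$. This changes $e$ to $eO$ and leaves $\beta$, $\Sigma$ and the marginal covariances unchanged. These regressions form our family. Properties 1 and 2 hold, and a rule must use the same map $T$ in all of them.

*Step 3: averaging the rule.* We average over the orthogonal group, as in the Hunt–Stein argument. Lindenstrauss (1964) used averaging for the related purpose of linearizing nonlinear projections.

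Let $\bar\rho$ be the supremum of $\rho(T)$ over the family. We may assume that it is finite. Let $\iota_s$ be the $s$th coordinate vector of $\mathbb R^N$. The functional $\Theta\mapsto a_s^T\Theta O^T\iota_s$ has variance one under scheme $k_s$. Hence

$$E_{\mathbb P}\{a_s^TT(eO)O^T\iota_s\}^2\le\bar\rho\qquad\text{for all }O\text{ and }s .$$

Let $\bar T(e)=\int T(eO)O^T\,dO$, with Haar probability measure. The integral converges absolutely for almost every $e$, because $\bar\rho<\infty$. By Jensen's inequality,

$$\bar\rho\ge\sum_s\pi_sE_{\mathbb P}\{a_s^T\bar T(e)\iota_s\}^2 .\tag{A.5}$$

Let $Z$ stack the differences $e_j-e_1$, $j\ge2$. It has $\ell=(K-1)q$ rows, and it has full row rank almost surely when $N\ge\ell$. Equivariance gives $T(e)=e_1+f(Z)$. Thus $\bar T(e)=e_1+\bar f(Z)$, where $\bar f(Z)=\int f(ZO)O^TdO$, set to zero where this integral is not absolutely convergent. We have $\bar f(ZO)=\bar f(Z)O$ for every orthogonal $O$.

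Put $\mathcal S=ZZ^T$. The orthogonal matrix $2Z^T\mathcal S^{-1}Z-I$ fixes $Z$, so

$$\bar f(Z)=\{\bar f(Z)Z^T\mathcal S^{-1}\}Z .$$

The factor in braces is unchanged by $Z\mapsto ZO$, so it is a Borel function of $\mathcal S$. Consequently

$$\bar T(e)=L(\mathcal S)\,e,\tag{A.6}$$

where $L(\mathcal S)$ is a linear rule on $(\mathbb R^q)^K$ for each value of $\mathcal S$.

*Step 4: each column is nearly independent of $\mathcal S$.* Work under $\mathbb P^*$. Let $x_s=e\iota_s$, and write $\mathcal S=(Z\iota_s)(Z\iota_s)^T+\mathcal S_-$. The matrix $\mathcal S_-$ is independent of $x_s$. It contains, as an independent summand, a Wishart matrix with $r-1$ degrees of freedom whose nonsingular scale matrix does not depend on $r$.

Transform that scale matrix to $I_\ell$. For a fixed vector $v$, the density of the Wishart matrix plus $vv^T$, divided by the Wishart density, is

$$(1-v^Tw^{-1}v)_+^{(r-\ell-2)/2}\exp(|v|^2/2)$$

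at the point $w$. Under the Wishart law $w/r\to I$ in probability, so this ratio tends to one in probability. The total variation distance between the two laws therefore tends to zero.

Adding the other independent summands cannot increase this distance. By dominated convergence over $x_s$, the laws of $(x_s,\mathcal S)$ and $(x_s,\mathcal S_-)$ are within some $\varepsilon_r\to0$, for all $s\le S$. In particular, the laws of $\mathcal S$ and $\mathcal S_-$ are within $\varepsilon_r$. Hence the law of $(x_s,\mathcal S)$ is within $2\varepsilon_r$ of that of $(x_s',\mathcal S)$, where $x'_s\sim N(0,C_s)$ is independent of $\mathcal S$.

*Step 5: conclusion.* Let $\xi$ be standard normal and put $\sigma_0^2=b/\min_s\pi_s$. Choose $B$ so large that $E\min(\xi^2,B/\sigma_0^2)\ge\gamma$. Then

$$E\min(\sigma^2\xi^2,B)\ge\gamma\min(\sigma^2,\sigma_0^2)\qquad\text{for all }\sigma\ge0 .$$

Given $\mathcal S$, the variable $a_s^TL(\mathcal S)x'_s$ is centered normal, with variance $\sigma_s^2$ say. By (A.4), $\sum_s\pi_s\sigma_s^2\ge b$. The choice of $\sigma_0$ then gives $\sum_s\pi_s\min(\sigma_s^2,\sigma_0^2)\ge b$.

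Insert (A.6) into (A.5) and truncate each square at $B$. Replace $\mathbb P$ by $\mathbb P^*$, and then $x_s$ by $x_s'$. This gives

$$\bar\rho\ge\gamma^2\lambda(V)^2-B(2\varepsilon_r+\tau).$$

Nothing on the right depends on $T$, and $B$ does not depend on $r$. Choosing $\gamma$, then $r$, and then $\tau$ proves property 3. ∎

### A.5 Proofs of Theorem 3 and Corollary 1

Give $(\mathbb R^r)^K$ the norm $\|y\|_\infty=\max_j|y_j|$. For a subspace $E$, let $\lambda(E)$ be the least operator norm of a projection onto $E$. We first establish two bounds on it.

*Comparison with $\lambda(V)$.* If $\dim E=q$, then

$$\lambda(E)\le\sup\{\lambda(V):V_1,\dots,V_K\text{ positive definite of order }q\}.\tag{A.7}$$

Write $E$ as the range of an injective map $R\theta=(R_1\theta,\dots,R_K\theta)$. For $t>0$, put $V_j=(R_j^TR_j+tI)^{-1}$ and let $L_t$ attain $\lambda(V)$. Define $P_ty=RL_tx$, where $x_j=V_jR_j^Ty_j$.

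We have $\|x\|_V\le\|y\|_\infty$ and $|R_k\theta|^2\le\theta^TV_k^{-1}\theta$. Hence $\|P_t\|_\infty\le\lambda(V)\le\sqrt{b_K}$. If $y=R\theta$, then $x_j=\theta-tV_j\theta$, and $t^2\theta^TV_j\theta\le t|\theta|^2$. Thus $\|P_ty-y\|_\infty\le\sqrt{b_Kt}\,|\theta|$. Any limit point of $P_t$ as $t\to0$ is therefore a projection onto $E$, which proves (A.7).

*Trace duality.* Let $M$ be a symmetric $2K\times2K$ matrix whose $2\times2$ blocks have spectral norm at most one. Let $E\subset(\mathbb R^2)^K$ be spanned by orthonormal eigenvectors of $M$ whose eigenvalues sum to $\sigma$. For any projection $P$ onto $E$, we have $\mathrm{tr}(PM)=\mathrm{tr}(MP)=\sigma$. Every column of $M$ has $\|\cdot\|_\infty$-norm at most one, so every diagonal entry of $PM$ is at most $\|P\|_\infty$. With (3.2) and (A.7), this gives

$$\sqrt{c_K}\ge\lambda(E)\ge\sigma/(2K).\tag{A.8}$$

*Part (a).* Let $K=k^2$ and $\omega=\exp(2\pi i/k)$. Consider the matrix indexed by $\mathbb Z_k^2$ whose entry in row $(a,b)$ and column $(a',b')$ is $\omega^{ab'-ba'}$. It is Hermitian with unit diagonal, and its square is $KI$ by orthogonality of characters. Hadamard matrices of this kind are known from the theory of equiangular tight frames (Szöllősi 2013).

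Let $M$ be its real form on $\mathbb C^K=(\mathbb R^2)^K$. Then $\mathrm{tr}\,M=2K$ and $M^2=KI$. The positive eigenvalues sum to

$$\tfrac12\,\mathrm{tr}(M+M^2/\sqrt K)=K+K\sqrt K .$$

By (A.8), $c_K\ge b_K$. Theorem 1(a) gives the reverse inequality.

*Part (b).* Now let $\omega=\exp(2\pi i/K)$, and let $M_0$ be the real-linear map

$$(M_0y)_j=\sum_k\omega^{jk}\,\overline{y_k}$$

on $\mathbb C^K$. It is symmetric, its blocks are reflections, and $M_0^2=KI$. Reflections have trace zero, so $P_0=(I+M_0/\sqrt K)/2$ is an orthogonal projection of rank $K$.

Let $\Delta$ be the block diagonal part of $M_0$, and put $M=M_0-\Delta+I$. All blocks of $M$ are orthogonal. Since $\mathrm{tr}(\Delta M_0)=2K$,

$$\mathrm{tr}(MP_0)=K\sqrt K-\sqrt K+K .$$

The $K$ largest eigenvalues of $M$ sum to at least this amount. By (A.8), $c_K\ge(1+\sqrt K-1/\sqrt K)^2/4$. This bound falls short of $b_K$ by

$$\frac12+\frac1{2\sqrt K}-\frac1{4K}\le\frac34 .$$

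*Part (c), upper bound.* Choose coordinates in which $V_1=I$ and $V_2=\mathrm{diag}(t_i)$. The function $w=w(t)$ lies in $[0,1]$ and satisfies

$$\frac{3t-1}{3t+1}\le w\le\frac{2t}{3+t},$$

because $2t(3t+1)-(3t-1)(3+t)=3(t-1)^2\ge0$. These inequalities imply

$$w^2+3t(1-w)^2\le1,\qquad 3w^2+t(1-w)^2\le t .$$

Put $w_i=w(t_i)$. The two summands in (A.1) are $x=(\sum_iw_i^2a_i^2)^{1/2}$ and $y=\{\sum_it_i(1-w_i)^2a_i^2\}^{1/2}$. By Cauchy–Schwarz,

$$(x+y)^2\le\tfrac43\min(x^2+3y^2,\ 3x^2+y^2)\le\tfrac43\min(a^TV_1a,\ a^TV_2a).$$

Lemma 2 shows that the rule has inflation at most $4/3$.

*Part (c), lower bound.* Let $E=\{(y_1,y_2)\in(\mathbb R^2)^2:y_{12}=y_{22}\}$. Every projection onto $E$ has the form $Py=y-(y_{12}-y_{22})v$, with $v_{12}-v_{22}=1$. Exchanging the two blocks if necessary, assume that $v_{12}\ge1/2$.

Take $y_1=(\pm\sqrt8/3,\,1/3)$ and $y_2=(0,1)$, so that $\|y\|_\infty=1$. The first block of $Py$ is $y_1+2v_1/3$. For one choice of sign, its squared length is at least $8/9+4/9$. Hence $\lambda(E)^2\ge4/3$, and (3.2) and (A.7) give $c_2\ge4/3$.

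All of these lower bounds come from Theorem 2, whose regressions have $d=1$. This proves the last assertion of Theorem 3. ∎

*Corollary 1.* By definition, $\lambda(V)\le\Lambda(q)$, so Lemma 2 gives the upper bound. Applying (A.7) with $r=1$ shows that the supremum of $\lambda(V)$ over all $K$ and all $V$ of order $q$ equals $\Lambda(q)$. The lower bound follows from Theorem 2 with $N=1$ and $q=p-1$. ∎

### A.6 Proof of Theorem 4

We first show that any positive definite $q\times q$ weights $M_1,\dots,M_K$ can be produced by a block diagonal inner product matrix. Let $R_j=V_jD_j^T\Xi_{jj}^{-1}$, so that $R_jD_j=I$. Let $\Psi_j$ act as the identity on the $\beta$ components of the residual, and as

$$R_j^TM_jR_j+(I-D_jR_j)^T(I-D_jR_j)>0$$

on the $\beta_0$ components, with no cross terms.

In the argument of Section A.1, the $j$th objective becomes $(R_jz_j-\theta)^TM_j(R_jz_j-\theta)$ plus a term free of $\theta$. The limiting error is therefore $\bar e=(\sum_jM_j)^{-1}\sum_jM_je_j$. Write $\mathcal V(M)$ for its covariance. Pythagoras' theorem gives $\sum_j\bar e^TM_j\bar e\le\sum_je_j^TM_je_j$, and so

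$$\sum_j\mathrm{tr}\{M_j\mathcal V(M)\}\le\sum_j\mathrm{tr}(M_jV_j).\tag{A.9}$$

Let $\mathcal M$ be the compact convex set of positive semidefinite tuples with $\sum_j\mathrm{tr}(M_jV_j)=1$. For $M\in\mathcal M$, put $M_j^\eta=M_j+\eta V_j^{-1}/(Kq)$. The correspondence

$$M\mapsto\operatorname*{arg\,max}_{M'\in\mathcal M}\ \sum_j\mathrm{tr}\{M'_j\mathcal V(M^\eta)\}$$

has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point $M$.

The maximum in this display is the least $\rho$ such that $\mathcal V(M^\eta)\le\rho V_k$ for all $k$. At the fixed point, (A.9) gives

$$\rho=\sum_j\mathrm{tr}\{M_j\mathcal V(M^\eta)\}\le\sum_j\mathrm{tr}\{M^\eta_j\mathcal V(M^\eta)\}\le1+\eta .$$

The blocks constructed from $M^\eta$ have the required property. ∎
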